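\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\FV}{\mathrm{FV}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\any}{\to_{\mathrm{any}}}
\newcommand{\struct}{\twoheadrightarrow}

\title{When Structural Resolution Is Equivalent to SLD-Resolution\\ Modulo an Equational Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fu and Komendantskaya proved that structural resolution is operationally equivalent to SLD-resolution for logic programs that are non-overlapping and terminate under term-matching. Their theorem concerns syntactic terms. We determine exactly the nontrivial equational theories modulo which it holds, with results compared up to instantiation. It holds for all such programs if and only if the theory satisfies two conditions on its identities, which we call stability and rigidity. Stability alone is necessary and sufficient when no clause head has an uninterpreted function symbol of positive arity below an interpreted one. The original theorem is the case of the empty theory. Surjective pairing and group actions are stable and rigid, modules and Boolean rings are stable but not rigid, and associativity and commutativity are not stable. For locally finite congruence modular theories, which include the theory of every finite algebra with group or lattice operations, we characterise stability by direct decompositions of free algebras. We also give a program transformation that secures the equivalence modulo any nontrivial theory.
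\end{abstract}

\section{Introduction}

SLD-resolution answers a query to a logic program by unifying subgoals with clause heads. \emph{Structural resolution}~\cite{JKK15} divides this work in two. It rewrites the goal by term-matching for as long as possible, and only then instantiates it by a unifier. The term-matching phases serve as finite observations of a possibly infinite computation.

Fu and Komendantskaya~\cite{FK} formulated SLD-resolution, term-matching resolution and structural resolution as reduction systems, called LP-Unif, LP-TM and LP-Struct. Their main theorem says that LP-Struct and LP-Unif are operationally equivalent for every non-overlapping, LP-TM terminating program. Its proof uses a fact about syntactic terms: a matcher is a most general unifier. This fact can fail when programs compute with numbers, Booleans, records or multisets, where terms are identified modulo an equational theory.

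\begin{example}\label{ex:ac}
Let $+$ be associative and commutative, and let $K_1,K_2,K_3$ be constants. The following program is non-overlapping and has no recursion:
\[
\kappa_1: Q(x,y)\Rightarrow P(x+y)\qquad
\kappa_2:\ \Rightarrow Q(K_1,\,K_2+K_3)\qquad
\kappa_3:\ \Rightarrow R(K_1+K_2,\,K_3).
\]
LP-Unif solves $\{P(u+v),R(u,v)\}$ by using $\kappa_3,\kappa_1,\kappa_2$ in this order. LP-Struct must first rewrite $P(u+v)$ to $Q(u,v)$ or $Q(v,u)$, and then fails. If instead $+$ is the addition of an abelian group, then $P(u+v)$ rewrites to $Q(z,u+v-z)$, and LP-Struct succeeds.
\end{example}

In both theories $+$ is non-injective and matchers are not unique. What separates them, and for which theories does the equivalence theorem hold?

We answer this question for every nontrivial theory $E$. Roughly, $E$ is \emph{stable} if, whenever $h(a)=h(b)$ for a tuple $h$ of its terms, some term map preserves $h$ identically and sends $a$ to $b$. It is \emph{rigid} if a variable in an argument place on which a term depends is determined by the value of the term. A head is \emph{layered} if it has no uninterpreted function symbol of positive arity below a symbol of $E$; a list of arithmetic expressions is a typical example. Our main result, Theorem~\ref{thm:main}, says the following about non-overlapping, LP-TM terminating programs, with results compared up to instantiation.

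\begin{quote}
\emph{LP-Struct and LP-Unif are equivalent modulo $E$ for all these programs iff $E$ is stable and rigid. They are equivalent for all these programs with layered heads iff $E$ is stable.}
\end{quote}

The table shows the outcome for some familiar theories. Its first row is the theorem of~\cite{FK}.

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Theory & All heads & Layered heads\\
\hline
Empty theory & yes & yes\\
Group actions, such as successor and predecessor & yes & yes\\
Surjective pairing with projections & yes & yes\\
Modules, such as abelian groups and exclusive or & no & yes\\
Boolean rings and other discriminator varieties & no & yes\\
Associativity, commutativity, or both & no & no\\
Groups; distributive lattices & no & no\\
\hline
\end{tabular}
\end{center}

We proceed in five steps.
\begin{itemize}
\item Section~\ref{s:pre} recalls resolution modulo a theory.
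\item Section~\ref{s:struct} proves the equivalence for non-overlapping, LP-TM terminating programs with stable heads, and shows that every unstable head occurs in a counterexample.
\item Section~\ref{s:theories} passes from heads to theories and proves the main theorem.
\item Section~\ref{s:finite} characterises stability for locally finite congruence modular theories.
\item Section~\ref{s:real} transforms an arbitrary program into one for which the equivalence holds.
\end{itemize}
Sections~\ref{s:rw} and~\ref{s:concl} contain related work and conclusions.

\section{Horn Formulas Modulo Equations}\label{s:pre}

This section fixes notation and recalls standard facts in the form that we need.

Fix a signature $\Sigma$ and a set $E$ of equations between $\Sigma$-terms. Throughout, $E$ is \emph{nontrivial}: it does not entail $x=y$. Programs may also use \emph{free} function symbols $K\notin\Sigma$ and predicate symbols, with infinitely many of each arity available.

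\begin{definition}[Syntax]
Terms are built from variables, symbols of $\Sigma$ and free symbols. A term is \emph{pure} if it contains no free symbol. A \emph{goal} is a finite multiset of atoms $P(t_1,\dots,t_n)$. A \emph{program} $\Phi$ is a finite set of named, universally quantified Horn clauses $\kappa:B_1,\dots,B_m\Rightarrow H$. A variable that occurs in the body $\bar B$ but not in the head $H$ is \emph{existential}.
\end{definition}

The sign $=$ between terms, tuples, atoms or goals always means equality modulo $E$. The notation $t(\bar x)$ indicates that the variables of $t$ are among $\bar x$. Operations and relations are applied to tuples componentwise. We write $\F(X)$ for the free $\Sigma$-model of $E$ on $X$. A \emph{generator} is a variable or a term with a free symbol at its root.

The next lemma underlies variable abstraction in combined unification (see~\cite{BS96}).

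\begin{lemma}\label{lem:free}
\begin{enumerate}
\item Every term is a pure term applied to generators. If $p,q$ are pure and $\bar g$ are pairwise unequal generators, then $p(\bar g)=q(\bar g)$ iff $p(\bar y)=q(\bar y)$ for distinct variables $\bar y$.
\item $K(\bar t)$ equals no variable, and $K(\bar t)=K'(\bar t')$ iff $K$ is $K'$ and $\bar t=\bar t'$.
\item Terms modulo $E$ have ranks in $\mathbb N$ such that $K(\bar t)$ has greater rank than each $t_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $X_0$ be the set of variables. Let $X_{n+1}$ consist of $X_0$ and the pairs $(K,\bar t)$ with $\bar t$ in $\F(X_n)$. These sets form an increasing chain; let $X$ be its union. Interpret $K$ on $\F(X)$ by $\bar t\mapsto(K,\bar t)$. By induction on $n$, an assignment of $X_0$ in any model of $E$ that interprets the free symbols extends uniquely to a homomorphism from $\F(X)$. So $\F(X)$ is the algebra of all terms modulo $E$, which gives (1) and (2).

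For (3), let the rank of $t$ be the least $n$ with $t\in\F(X_n)$. Since $E$ is nontrivial, $X\cap\F(X_n)=X_n$, and the claim follows.
\end{proof}

Let $H$ and $A$ be atoms with disjoint variables, and put $W=\FV(H)\cup\FV(A)$. A \emph{unifier} is a substitution $\gamma$ with domain in $W$ and $\gamma H=\gamma A$. A \emph{matcher} is a unifier that fixes $\FV(A)$. A set $S$ of unifiers (or matchers) is \emph{complete} if every unifier (or matcher) equals $\rho\gamma$ on $W$ for some $\gamma\in S$ and some $\rho$.

\begin{definition}[Policy]
A \emph{policy} selects, for all $H$ and $A$, a complete set $U(H,A)$ of unifiers and a complete set $M(H,A)$ of matchers.
\end{definition}

The sets need not be finite or minimal, so policies always exist. We fix an arbitrary one. At each reduction step, the variables of the clause and the new variables of the unifier or matcher are chosen fresh.

\begin{definition}[LP-Unif]
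We have $G\uplus\{A\}\leadsto_\gamma\gamma(G\uplus\bar B)$ if $(\kappa:\bar B\Rightarrow H)\in\Phi$ and $\gamma\in U(H,A)$. In $\leadsto^*_\gamma$, the subscript is the composite of the unifiers used.
\end{definition}

\subsection{Soundness and Completeness of LP-Unif}

\begin{definition}[Proof Forest]
A \emph{proof forest} for $G$ is a finite forest of atoms with roots $G$. Each node is either an \emph{open} leaf or is \emph{closed} by a clause $\kappa:\bar B\Rightarrow H$. In the latter case the node equals $\tau H$ and its children equal $\tau\bar B$ for some $\tau$. The open leaves form the \emph{frontier}, and the forest of clause names is the \emph{evidence}. A goal is \emph{provable} if it has a proof forest with empty frontier.
\end{definition}

Applying a substitution to a proof forest gives a proof forest.

\begin{lemma}[Lifting]\label{lem:lift}
Let $(\kappa:\bar B\Rightarrow H)\in\Phi$ and $\theta A=\tau H$. Let $V\supseteq\FV(A)$ be a finite set of variables, avoided by all fresh variables. There are $\gamma\in U(H,A)$ and $\theta'$ such that $\theta'\gamma=\theta$ on $V$ and $\theta'\gamma\bar B=\tau\bar B$.
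\end{lemma}
\begin{proof}
Together $\theta$ and $\tau$ define a unifier on $W$, which equals $\rho\gamma$ on $W$ for some $\gamma\in U(H,A)$. Let $\theta'$ be $\rho$ on the variables of $\gamma W$, $\theta$ on $V\setminus\FV(A)$, and $\tau$ on the existential variables. These three sets are disjoint.
\end{proof}

\begin{lemma}\label{lem:unif}
If $G\leadsto^*_\gamma L$, then $\gamma G$ has a proof forest with frontier $L$. Conversely, if $\theta G$ has a proof forest with frontier $C$, there are a reduction $G\leadsto^*_\gamma L$ with the same evidence and a substitution $\rho$ such that $\rho\gamma=\theta$ on $\FV(G)$ and $\rho L=C$.
\end{lemma}
\begin{proof}
An LP-Unif step instantiates the forest built so far and closes one leaf. For the converse, use Lemma~\ref{lem:lift} to remove closed roots one at a time.
\end{proof}

\section{Structural Resolution}\label{s:struct}

We now read the remaining definitions of~\cite{FK} modulo $E$, and find the condition on a head that makes early matching safe.

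\begin{definition}[LP-TM and LP-Struct]
Let $(\kappa:\bar B\Rightarrow H)\in\Phi$.
\begin{itemize}
\item \textbf{Term-matching reduction:} $G\uplus\{A\}\to G\uplus\sigma\bar B$ if $\sigma\in M(H,A)$.
\item \textbf{Substitutional reduction:} $G\uplus\{A\}\hookrightarrow_\gamma\gamma(G\uplus\{A\})$ if $\gamma\in U(H,A)$.
\end{itemize}
Let $\to^\mu$ denote a finite reduction to a $\to$-normal form. An \emph{LP-Struct reduction} $G\struct_\delta C$ has the form $\to^\mu(\hookrightarrow\cdot\to^\mu)^*$, where $\delta$ is the composite of its unifiers. We write $\any$ for a term-matching step with an arbitrary matcher.
\end{definition}

\begin{definition}
A program is \emph{LP-TM terminating} if there is no infinite $\to$-reduction. It is \emph{non-overlapping} if the heads of distinct clauses have no common instance modulo $E$.
\end{definition}

Since most general unifiers need not exist, results must be compared up to instantiation.

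\begin{definition}[Operational Equivalence]\label{def:equiv}
LP-Struct and LP-Unif are \emph{equivalent} for $\Phi$ if the following hold for every goal $G$.
\begin{enumerate}
\item If $G\leadsto^*_\gamma L$, there are $G\struct_\delta C$ and $\rho$ with $\rho\delta=\gamma$ on $\FV(G)$ and $L\any^*\rho C$.
\item If $G\struct_\delta C$, there are $G\leadsto^*_\gamma L$ and $\rho$ with $\rho\gamma=\delta$ on $\FV(G)$ and $\rho L=C$.
\end{enumerate}
\end{definition}

For reductions to $\emptyset$, this says that the two systems have the same answers up to instantiation. The definition also covers all finite stages of nonterminating computations.

\begin{lemma}[Soundness]\label{lem:sound}
If $\to$-steps and $\hookrightarrow$-steps lead from $G$ to $C$ with composite unifier $\delta$, then $\delta G$ has a proof forest with frontier $C$. Hence Definition~\ref{def:equiv}(2) holds for every program.
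\end{lemma}
\begin{proof}
A $\to$-step closes a leaf and a $\hookrightarrow$-step instantiates the forest. The second claim follows from Lemma~\ref{lem:unif}.
\end{proof}

\subsection{LP-Struct and LP-Unif}

\begin{definition}[Stable Head]
Let $h(\bar x)$ be a tuple of terms, and let $a,b$ be tuples of terms with $h(a)=h(b)$. A \emph{transport} from $a$ to $b$ consists of tuples of terms $s(\bar x,\bar z)$ and $\bar c$ such that
\[
h(s(\bar x,\bar z))=h(\bar x)\qquad\text{and}\qquad s(a,\bar c)=b.
\]
The tuple $h$, and any atom $P(h)$, is \emph{stable} if a transport exists whenever $h(a)=h(b)$.
\end{definition}

Unused variables in $\bar x$ do not affect stability. They can be sent to new parameters in $\bar z$, and conversely they can be treated as parameters.

\begin{lemma}[Lifting for Matchers]\label{lem:match}
In the situation of Lemma~\ref{lem:lift}, suppose that $H$ is stable and $A$ is an instance of $H$. There are $\sigma\in M(H,A)$ and $\theta'$ such that $\theta'=\theta$ on $V$ and $\theta'\sigma\bar B=\tau\bar B$.
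\end{lemma}
\begin{proof}
Write $H=P(h(\bar x))$, with $\bar x$ listing $\FV(H)$, and $A=P(h(\bar t))$. Then $h(\theta\bar t)=h(\tau\bar x)$. Take a transport $s(\bar x,\bar z),\bar c$ from $\theta\bar t$ to $\tau\bar x$, with $\bar z$ fresh. The substitution $\nu=[s(\bar t,\bar z)/\bar x]$ is a matcher. So $\nu\bar x=\rho\sigma\bar x$ for some $\sigma\in M(H,A)$ and some $\rho$ that fixes $\FV(A)$.

Let $\theta_1$ send $\bar z$ to $\bar c$ and agree with $\theta$ elsewhere. Then
\[
\theta_1\rho\sigma\bar x=s(\theta\bar t,\bar c)=\tau\bar x,
\]
and $\theta_1\rho=\theta$ on $\FV(A)$. Let $\theta'$ be $\theta$ on $V$, $\theta_1\rho$ on the fresh variables of $\sigma\bar x$, and $\tau$ on the existential variables.
\end{proof}

\begin{theorem}[Equivalence for Stable Heads]\label{thm:heads}
Suppose $\Phi$ is non-overlapping and all its heads are stable. If $\Phi$ is LP-TM terminating, then LP-Struct and LP-Unif are equivalent for $\Phi$. Without termination, Definition~\ref{def:equiv}(1) still holds for $L=\emptyset$, and the two reductions have the same evidence.
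\end{theorem}
\begin{proof}
By Lemma~\ref{lem:sound}, only part (1) needs proof. Let $G\leadsto^*_\gamma L$. We build a reduction from $G$, with current goal $C$ and composite unifier $\delta$. We maintain a substitution $\rho$ with $\rho\delta=\gamma$ on $\FV(G)$, and a proof forest for $\rho C$ whose frontier $L'$ satisfies $L\any^*L'$.

Initially $C=G$, $\rho=\gamma$, and the forest comes from Lemma~\ref{lem:unif}. In the lifting lemmas, $V$ consists of the variables of $C$ and $\delta G$. There are three moves.

\begin{enumerate}
\item[(a)] Some $A\in C$ is an instance of the head of $\kappa$, and the root $\rho A$ is closed. Since $\Phi$ is non-overlapping, it is closed by $\kappa$. Take the $\to$-step and the new $\rho$ given by Lemma~\ref{lem:match}, and delete this root.

\item[(b)] Some $A\in C$ is an instance of the head $H$ of $\kappa:\bar B\Rightarrow H$, and the root $\rho A$ is open. Rewrite $A$ with any $\sigma\in M(H,A)$. Let $\rho$ send the fresh variables of this step to distinct new variables. Replace the root by the open roots $\rho\sigma\bar B$. The frontier changes by one $\any$-step.

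\item[(c)] The goal $C$ is $\to$-normal, and some root $\rho A$ is closed by $\kappa$. Take the $\hookrightarrow$-step with the unifier given by Lemma~\ref{lem:lift}, and update $\rho$ as in that lemma. The forest is unchanged. The selected atom is now an instance of the head of $\kappa$; apply move (a) to it at once.
\end{enumerate}

Each move preserves the invariant. Moves (a) and (c) remove a closed node, and move (b) creates none. So an infinite run would end in an infinite sequence of moves (b), contradicting LP-TM termination. When no move applies, $C$ is $\to$-normal and all roots are open. Hence $G\struct_\delta C$ and $L'=\rho C$.

If $L=\emptyset$, move (b) never occurs. The run is then finite without any termination hypothesis, and it uses exactly the clauses of the initial forest.
\end{proof}

No larger class of heads can be allowed in this theorem.

\begin{theorem}[Necessity of Stable Heads]\label{thm:nec}
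Every unstable atom is the only unstable head of some non-overlapping, non-recursive program without existential variables in which an atomic query succeeds by LP-Unif but not by LP-Struct.
\end{theorem}
\begin{proof}
Let the atom be $P(h(\bar x))$, with $\bar x$ listing its variables. Choose $a,b$ with $h(a)=h(b)$ and no transport. Replace their variables by distinct new free constants. There is still no transport: otherwise, replacing the new constants in $s$ by new parameters, and in $\bar c$ by the original variables, would give one for the original pair. So we may assume that $a,b$ are ground. Consider
\[
Q(\bar x)\Rightarrow P(h(\bar x)),\qquad
\Rightarrow Q(b),\qquad
\Rightarrow R(a),\qquad
P(h(\bar x)),R(\bar x)\Rightarrow S(\bar x).
\]
The last three heads are clearly stable. The atom $S(a)$ is provable, so the query $S(\bar y)$ succeeds by LP-Unif (Lemma~\ref{lem:unif}).

The list $\bar y$ is nonempty and $E$ is nontrivial, so $R(\bar y)$ cannot be rewritten. Every LP-Struct reduction therefore begins
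\[
\{S(\bar y)\}\to\{P(h(\bar y)),R(\bar y)\}\to\{Q(s(\bar y,\bar z)),R(\bar y)\},
\]
where $h(s(\bar y,\bar z))=h(\bar y)$. If it reached $\emptyset$ with composite unifier $\delta$, Lemma~\ref{lem:sound} would give $\delta\bar y=a$ and $s(a,\delta\bar z)=b$. This would be a transport.
\end{proof}

\subsection{Discussion}

Take $\Sigma$ and $E$ empty, with the policy of most general unifiers and unique matchers. Every head is injective in its variables, hence stable, and $\any$ is $\to$. Moreover, each reduction in Theorem~\ref{thm:heads} computes a most general unifier of the equations between its closed nodes and the heads that close them. Indeed, an atom selected by a $\hookrightarrow$-step is later closed by the same clause, because the program is non-overlapping and the final goal is normal. Two reductions with the same evidence therefore agree up to renaming, so $\rho$ is a renaming on the resulting goal and answer. This recovers the equivalence theorem of~\cite[Section 4.1]{FK}.

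For many theories the new hypothesis can be checked mechanically.

\begin{proposition}
If finite complete sets of unifiers modulo $E$ are computable for problems with free symbols, then stability of a head is decidable.
\end{proposition}
\begin{proof}
The pairs $(a,b)$ that have a transport are closed under substitution. So it suffices to test the pairs given by a finite complete set of unifiers of $h(\bar x)$ and $h(\bar x')$. Compute a finite complete set of matchers $[s(\bar x,\bar z)/\bar x']$ of $h(\bar x')$ against $h(\bar x)$. By completeness, $(a,b)$ has a transport iff $s(a,\bar z)=b$ is solvable for $\bar z$ for one of these $s$. Both kinds of matching problem reduce to unification by replacing the fixed variables with new constants.
\end{proof}

\section{Stable and Rigid Theories}\label{s:theories}

A head may mix the symbols of $E$ with free symbols in any way. In this section we reduce the stability of all heads to two properties of the pure identities of $E$.

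\begin{definition}
A pure term $t(\bar x,w)$ \emph{depends on} $w$ if $t(\bar x,w)\ne t(\bar x,w')$ for a new variable $w'$.
\begin{itemize}
\item $E$ is \emph{stable} if every pure tuple is stable.
\item $E$ is \emph{rigid} if, for all pure $t(\bar x,w)$ depending on $w$, pure tuples $a,b$ and variables $u,v$, the equation $t(a,u)=t(b,v)$ implies that $u$ is $v$. Here $u,v$ may occur in $a,b$.
\item A tuple or head is \emph{layered} if no free symbol of positive arity occurs below a symbol of $\Sigma$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:pure}
A pure tuple $h(\bar x)$ is stable iff the following holds. For all pure $a(\bar u),b(\bar u)$ with $h(a)=h(b)$, where $\bar u$ is nonempty and disjoint from $\bar x$, there is a pure $s(\bar x,\bar u)$ with $h(s)=h(\bar x)$ and $s(a,\bar u)=b$.
\end{lemma}
\begin{proof}
Assume the condition. Write two arbitrary tuples with the same image under $h$ as $a(\bar g),b(\bar g)$, with $a,b$ pure and $\bar g$ distinct generators. By Lemma~\ref{lem:free}(1), $h(a(\bar u))=h(b(\bar u))$. The resulting $s$, with parameters $\bar g$, is a transport.

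Conversely, take a transport $s(\bar x,\bar z),\bar c$ from $a(\bar u)$ to $b(\bar u)$. In $\bar c$, replace all variables outside $\bar u$ by $u_1$. Then in $s(\bar x,\bar c)$ replace every maximal subterm with a free root by $u_1$. This amounts to interpreting the free symbols as constant functions, so it preserves both transport equations.
\end{proof}

\begin{lemma}\label{lem:comb}
If $E$ is stable, then every layered tuple is stable. If $E$ is stable and rigid, then every tuple is stable.
\end{lemma}
\begin{proof}
We prove both claims by induction on the number of occurrences of free symbols in $h(\bar x)$. We may assume $\bar x$ is nonempty.

\emph{Base Case.} The tuple is pure, so it is stable by hypothesis.

\emph{Step Case.} Choose an outermost occurrence $g(\bar x)=K(k(\bar x))$ of a term with a free root, where $k$ is a tuple. Write $h(\bar x)=h^\circ(\bar x,g(\bar x))$, with a new variable $w$ marking this occurrence in $h^\circ$. The component containing it has the form $t(\bar e(\bar x),g(\bar x))$ with $t(\bar y,w)$ pure. If $t$ does not depend on $w$, then $h(\bar x)=h^\circ(\bar x,x_1)$ and the inductive hypothesis applies.

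Otherwise let $h(a)=h(b)$. We claim that $g(a)=g(b)$. If $E$ is rigid, this follows from Lemma~\ref{lem:free}(1), since $g(a)$ and $g(b)$ are generators. If $h$ is layered, then $g$ is a constant or a whole component of $h$, and the claim is immediate. By Lemma~\ref{lem:free}(2), $k(a)=k(b)$.

The tuple
\[
h'(\bar x,w)=(h^\circ(\bar x,w),\ k(\bar x),\ w)
\]
has one occurrence of a free symbol fewer, and is layered if $h$ is. It takes the same value at $(a,g(a))$ and $(b,g(a))$. The inductive hypothesis gives $s(\bar x,w,\bar z)$ and $\bar c$ with
\[
h^\circ(s,w)=h^\circ(\bar x,w),\qquad k(s)=k(\bar x),\qquad s(a,g(a),\bar c)=b.
\]
Put $s^*=s(\bar x,g(\bar x),\bar z)$. Then $g(s^*)=g(\bar x)$, so $h(s^*)=h^\circ(s^*,g(\bar x))=h(\bar x)$. Also $s^*(a,\bar c)=b$.
\end{proof}

\begin{lemma}\label{lem:rigid}
If every tuple is stable, then $E$ is rigid.
\end{lemma}
\begin{proof}
Let $K$ be a unary free symbol.

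\emph{Claim 1. If $k(\bar y,w,w')$ is a pure term and $k(\bar y,w,w)$ does not depend on $w$, then $k$ does not depend on $w'$.}

The tuple $(\bar y,\,k(\bar y,Kw,Kw'))$ takes the same value at $(\bar y,u,u)$ and $(\bar y,v,v)$, for distinct new variables $u,v$. A transport gives terms $s_1,s_2$ with
\[
k(\bar y,Ks_1,Ks_2)=k(\bar y,Kw,Kw'),
\]
and a substitution that sends $w'$ to $u$ and both $s_i$ to $v$. Thus $s_i\neq w'$. The generator $Kw'$ therefore differs from $\bar y$, $Kw$, $Ks_1$ and $Ks_2$. By Lemma~\ref{lem:free}(1), it can be replaced on the right by a new variable while the left side stays unchanged. The claim follows.

\emph{Claim 2. Suppose $t(a,u)=t(b,v)$, with $t,a,b$ pure and $u,v$ distinct variables. Then}
\begin{enumerate}
\item[(i)] \emph{$t(a',u')=t(\bar x,w)$ for some pure $a'$ and some variable $u'$ other than $w$;}
\item[(ii)] \emph{$t(b,e)=t(b,e')$ for distinct new variables $e,e'$.}
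\end{enumerate}

Let $\eta=[Ku/u,Kv/v]$. The term $t(\bar x,Kw)$ takes the same value at $(\eta a,u)$ and $(\eta b,v)$. A transport gives a tuple $s$, a term $s'$ and a substitution $\varepsilon$ with
\[
t(s,Ks')=t(\bar x,Kw),\qquad \varepsilon w=u,\qquad \varepsilon s=\eta b,\qquad \varepsilon s'=v.
\]
So $Ks'\ne Kw$. Write $s=p(\bar x,Kw,\bar g,Ks')$, with $p$ pure and all the listed generators distinct. Lemma~\ref{lem:free}(1) gives
\[
t(p(\bar x,w,\bar y,u'),u')=t(\bar x,w),
\]
which proves (i). By Claim 1, $t(p(\bar x,w,\bar y,u'),u'')$ does not depend on $u''$. Hence $t(s,e)=t(s,e')$, and applying $\varepsilon$ gives $t(\eta b,e)=t(\eta b,e')$. Since $\eta$ sends distinct variables to distinct generators, (ii) follows.

Now suppose $t(a,u)=t(b,v)$ with $u,v$ distinct. The equation in (i) again satisfies the hypothesis of Claim 2, with $\bar x$ in place of $b$. Part (ii) for that equation says that $t(\bar x,w)$ does not depend on $w$.
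\end{proof}

\begin{theorem}[Equivalence of LP-Struct and LP-Unif Modulo $E$]\label{thm:main}
Let $E$ be a nontrivial equational theory, and fix any policy.
\begin{enumerate}
\item LP-Struct and LP-Unif are equivalent for every non-overlapping, LP-TM terminating program iff $E$ is stable and rigid.
\item They are equivalent for every non-overlapping, LP-TM terminating program with layered heads iff $E$ is stable.
\end{enumerate}
In each case, if the condition on $E$ fails, then LP-Struct misses a successful atomic query of some non-recursive program in the class.
\end{theorem}
\begin{proof}
Sufficiency follows from Lemma~\ref{lem:comb} and Theorem~\ref{thm:heads}.

If $E$ is not both stable and rigid, some tuple is unstable by Lemma~\ref{lem:rigid}. Theorem~\ref{thm:nec} gives a counterexample, which is LP-TM terminating because it is non-recursive. If $E$ is not stable, Lemma~\ref{lem:pure} lets us start that construction with pure $h,a,b$. The only free symbols of the resulting program are constants, so its heads are layered.
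\end{proof}

Part (2) places no restriction on the terms in bodies or goals.

\subsection{Examples}

In these examples $h,a,b$ are pure and $h(a)=h(b)$, as in Lemma~\ref{lem:pure}.

\begin{example}[Group Actions]
Suppose every pure term equals $\pi(x)$ for an invertible unary term $\pi$, as with successor and predecessor. Then $a_i=b_i$ whenever $x_i$ occurs in $h$. Take $s_i=x_i$ for those $i$, and $s_i=b_i$ otherwise. So $E$ is stable. It is rigid because $\pi(u)=\pi(v)$ implies $u=v$.
\end{example}

\begin{example}[Surjective Pairing]
Let $E$ consist of $p_1\langle x,y\rangle=x$, $p_2\langle x,y\rangle=y$ and $\langle p_1x,p_2x\rangle=x$. Call $\pi(x)$ a \emph{path} if $\pi$ is a word in $p_1,p_2$. For large $d$, each component of $h$ equals a tree of pairs whose leaves are paths of length $d$. We have $\pi(a_i)=\pi(b_i)$ for each path $\pi(x_i)$ that occurs.

Let $s_i$ be the complete tree of depth $d$ whose leaf selected by $\pi$ is $\pi(x_i)$ if this path occurs, and $\pi(b_i)$ otherwise. This is a transport. Next, a term $t$ that depends on $w$ contains a path $\pi(w)$, so $t(a,u)=t(b,v)$ gives $\pi(u)=\pi(v)$. As $\pi$ has a right inverse and $E$ is nontrivial, $u$ is $v$. So $E$ is stable and rigid, although the projections are not injective.
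\end{example}

A \emph{Mal'cev term} is a term $m$ with $m(x,y,y)=x=m(y,y,x)$. A theory with such a term is not rigid: $m$ depends on its first argument, yet $m(u,u,x)=m(v,v,x)$.

\begin{example}[Modules]\label{ex:mod}
For modules over any nonzero ring, $h$ is linear, so $s=\bar x-a+b$ is a transport. These theories are stable. They are not rigid, because $x-y+z$ is a Mal'cev term. For instance, modulo exclusive or, the non-layered head $P(K(x)+K(y))$ has no transport from $(u,u)$ to $(v,v)$.
\end{example}

\begin{example}[Discriminator Varieties]
Such a variety is generated by a class of algebras on which one term computes ``if $x=y$ then $z$ else $w$''. Boolean rings and the variety of any finite field are examples. By nesting this term we obtain
\[
s(\bar x,\bar z)=\text{if } h(\bar z)=h(\bar x)\text{ then }\bar z\text{ else }\bar x,
\]
which is L\"owenheim's formula as generalised by Burris~\cite{Bur92}. With $\bar c=b$ it is a transport. These theories are stable, and they have the Mal'cev term ``if $x=y$ then $z$ else $x$''.
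\end{example}

\begin{example}[Associativity and Commutativity]
Suppose each axiom, and hence each consequence, of $E$ has the same variables on both sides. If some binary symbol is associative, take $h=x_1x_2$, $a=(uv,y)$ and $b=(u,vy)$. If some binary symbol is commutative, take $h=x_1(x_2x_3)$, $a=(uv,y,y')$ and $b=(yy',u,v)$.

In both cases $h(s)=h(\bar x)$ forces $s$ to contain only the variables $\bar x$. A component of $s(a)$ that contains $u$ then also contains $v$, so no component equals $u$. Thus $E$ is not stable. This also covers the extensions by unit and idempotence laws.
\end{example}

\begin{example}[Groups]
Take $h=(x_2,\,x_1x_2x_1^{-1})$, $a=(1,1)$ and $b=(u,1)$. If $h(s)=h(\bar x)$, then $x_1^{-1}s_1$ commutes with $x_2$ in a free group. So $s_1=x_1x_2^n$ for some integer $n$, and $s_1(a)=1\ne u$. The theory of groups is not stable.
\end{example}

\section{Stability over Finite Domains}\label{s:finite}

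Modules are stable by translation, and Boolean rings by case distinction. We now characterise stability in a large class of theories that contains the finite instances of both. All terms in this section are pure.

We use standard notions of universal algebra~\cite{BuS81,FM87}. A theory is \emph{locally finite} if its finitely generated models are finite. It is \emph{congruence modular} (or \emph{distributive}) if the congruence lattices of its models are modular (or distributive). The theory of a finite algebra with group or lattice operations is locally finite and congruence modular.

A \emph{polynomial} of an algebra is a term with parameters from that algebra. Congruences $\varphi,\psi$ form a \emph{factor pair} if $\varphi\cap\psi$ is equality and $\varphi\circ\psi$ is the total relation; such pairs correspond to direct decompositions. We say that $\varphi$ \emph{centralises} $\alpha$ if, for every polynomial $f$ and all $\bar w\mathrel\varphi\bar w'$ and $\bar z\mathrel\alpha\bar z'$,
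\[
f(\bar w,\bar z)=f(\bar w',\bar z)\quad\text{implies}\quad f(\bar w,\bar z')=f(\bar w',\bar z').
\]

We need three classical results. By Mal'cev's theorem (see~\cite{BuS81}), $E$ has a Mal'cev term iff congruences permute in all models, iff they permute in $\F(x,y,z)$. By Gumm's theorem~\cite{Gum81}, a congruence modular theory has ternary terms $d_0,\dots,d_n,q$ with
\[
d_0(x,y,z)=x,\quad d_i(x,y,x)=x,\quad d_n(x,z,z)=q(x,z,z),\quad q(x,x,z)=z,
\]
such that for each $i<n$ either $d_i(x,x,z)=d_{i+1}(x,x,z)$ or $d_i(x,z,z)=d_{i+1}(x,z,z)$. By J\'onsson's theorem~\cite{Jon67}, in the distributive case one can take $q(x,y,z)=z$. Following the chain of identities shows, for elements $g,g'$ of any model, that
\begin{equation}\label{eq:gumm}
\text{if } d_i(g,g,g')=d_i(g,g',g')\text{ for all } i,\text{ then } q(g,g',g')=g.
\end{equation}

Below, $\F$ is a free model $\F(\bar u)$ on a finite nonempty list $\bar u$, and $\alpha$ is a congruence of $\F$.

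\begin{definition}
An \emph{$\alpha$-test} is a function $w\mapsto p(w,\bar c,\bar c')$ on $\F$, where $\bar c\mathrel\alpha\bar c'$ and the term $p(w,\bar y,\bar y)$ does not depend on $w$. Two elements are related by $\alpha^\perp$ if every $\alpha$-test takes the same value on them.
\end{definition}

A test may use any further parameter $c$, by including the pair $(c,c)$. So tests are closed under precomposition with unary polynomials, and $\alpha^\perp$ is a congruence.

\begin{lemma}[Gluing]\label{lem:glue}
Let $E$ be stable and locally finite. Let $k$ be a tuple of polynomials of $\F$, and let $a,b$ be tuples in $\F$ with $k(a)=k(b)$. There is a tuple $r$ in $\F$ with $k(r)=k(a)$, $r\mathrel{\alpha^\perp}a$ and $r\mathrel\alpha b$.
\end{lemma}
\begin{proof}
Since $\F$ is finite, there are finitely many $\alpha$-tests. Write them as $p_j(w,\bar c,\bar c')$ with common parameter lists, chosen so that also $k(\bar w)=k_0(\bar w,\bar c)$ for terms $k_0$. Put
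\[
h(\bar w,\bar y,\bar y')=\bigl(\bar y,\ \bar y',\ k_0(\bar w,\bar y),\ (p_j(w_i,\bar y,\bar y'))_{i,j}\bigr).
\]
Then $h(a,\bar c,\bar c)=h(b,\bar c,\bar c)$. Lemma~\ref{lem:pure} gives a transport, which must fix $\bar y,\bar y'$. Let $s(\bar w,\bar y,\bar y',\bar u)$ be its part for $\bar w$, and put $r=s(a,\bar c,\bar c',\bar u)$.

We have $h(r,\bar c,\bar c')=h(a,\bar c,\bar c')$, which gives the first two claims. The third holds because $r\mathrel\alpha s(a,\bar c,\bar c,\bar u)=b$.
\end{proof}

\begin{lemma}\label{lem:malcev}
A stable, locally finite, congruence modular theory has a Mal'cev term.
\end{lemma}
\begin{proof}
Let $\alpha$ be the kernel of $[x/y]$ on $\F(x,y,z)$. Lemma~\ref{lem:glue}, with $k$ empty, gives a term $r(x,y,z)$ with $r\mathrel{\alpha^\perp}x$ and $r(x,x,z)=z$. Put $r'=r(x,y,y)$. Then $x\mathrel\alpha r'$, so $w\mapsto d_i(x,w,r')$ is an $\alpha$-test. Hence $d_i(x,x,r')=d_i(x,r,r')$.

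Substituting $y$ for $z$ gives $d_i(x,x,r')=d_i(x,r',r')$. By~\eqref{eq:gumm}, $q(x,r',r')=x$. Therefore
\[
m(x,y,z)=q(x,\,r(x,y,y),\,r(x,y,z))
\]
satisfies $m(x,y,y)=x$ and $m(x,x,z)=q(x,x,z)=z$.
\end{proof}

The second part of the next lemma is a standard consequence of centrality (see~\cite{Smi76,FM87}).

\begin{lemma}\label{lem:central}
If $E$ has a Mal'cev term $m$, then $\alpha^\perp$ centralises $\alpha$. Moreover, for every term $t$ and all $\bar g\mathrel{\alpha^\perp}\bar c\mathrel\alpha\bar e$,
\[
t(m(\bar g,\bar c,\bar e))=m(t(\bar g),t(\bar c),t(\bar e)).
\]
\end{lemma}
\begin{proof}
Let $\bar w\mathrel{\alpha^\perp}\bar w'$, $\bar z\mathrel\alpha\bar z'$ and $f(\bar w,\bar z)=f(\bar w',\bar z)$. The polynomial
\[
p(\bar v)=m(f(\bar v,\bar z'),\,f(\bar v,\bar z),\,f(\bar w,\bar z))
\]
is an $\alpha$-test in each $v_i$ when the others are fixed. Changing one coordinate at a time gives $p(\bar w)=p(\bar w')$, that is, $f(\bar w,\bar z')=f(\bar w',\bar z')$.

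For the second claim, let $y$ be the right side of the desired equation, and put
\[
f(\bar w,\bar z)=m\bigl(t(m(\bar w,\bar c,\bar z)),\ m(t(\bar w),t(\bar c),t(\bar z)),\ y\bigr).
\]
Then $f(\bar c,\bar c)=f(\bar g,\bar c)=f(\bar c,\bar e)=y$. Centrality gives $f(\bar g,\bar e)=y$. But $f(\bar g,\bar e)$ is the left side of the desired equation.
\end{proof}

\begin{theorem}\label{thm:finite}
A locally finite congruence modular theory $E$ is stable iff
\begin{enumerate}
\item $E$ has a Mal'cev term, and
\item for every congruence $\alpha$ of every finitely generated free model, there is a factor pair $\varphi,\psi$ such that $\psi\subseteq\alpha$ and $\varphi$ centralises $\alpha$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Right to Left.} Let $h(a)=h(b)$ as in Lemma~\ref{lem:pure}, and let $\alpha$ be the kernel of $[a/\bar x]$ on $\F(\bar x,\bar u)$. Take $\varphi,\psi$ as in (2), and choose $b'$ with $a\mathrel\varphi b'\mathrel\psi b$. Then $h(b')=h(a)$, since this holds modulo both $\varphi$ and $\psi$.

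Put $f(\bar w,\bar z)=h(m(\bar z,a,\bar w))$. We have $f(a,a)=f(b',a)$ and $a\mathrel\alpha\bar x$. Centrality gives $f(a,\bar x)=f(b',\bar x)$. So $s=m(\bar x,a,b')$ satisfies $h(s)=h(\bar x)$. Finally $s\mathrel\alpha m(a,a,b)=b$, so $s(a,\bar u)=b$.

\emph{Left to Right.} Lemma~\ref{lem:malcev} gives (1). For (2), fix $\F=\F(\bar u)$, a congruence $\alpha$ and an element $e\in\F$. For each of the finitely many $f\in\F(x,\bar u)$ put
\[
t_f(x,y,z,\bar v)=m(f(x,\bar v),f(y,\bar v),z).
\]
Note that $t_f(e,\dots,e)=e$. Call a map $\chi:\F\to\F$ \emph{compatible} if $\chi(t_f(\bar g))=t_f(\chi\bar g)$ for all $f$ and $\bar g$.

The kernel of a compatible map is a congruence. Indeed, every unary polynomial has the form $f(\cdot,\bar u)$, and
\[
f(g,\bar u)=t_f(g,g',f(g',\bar u),\bar u),\qquad
f(g',\bar u)=t_f(g',g',f(g',\bar u),\bar u).
\]
If $\chi g=\chi g'$, these two elements have the same image under $\chi$.

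Take one variable $w_g$ for each $g\in\F$. Let $k$ consist of $w_e$ and the polynomials
\[
m\bigl(t_f(w_{g_1},w_{g_2},\dots),\ w_{t_f(\bar g)},\ y\bigr)\qquad\text{for all } f,\ \bar g \text{ and } y\in\F.
\]
Under both assignments $w_g\mapsto g$ and $w_g\mapsto e$, these polynomials take the value $y$, and $w_e$ takes the value $e$. Lemma~\ref{lem:glue} gives an assignment $w_g\mapsto\chi g$ with the same values of $k$ and
\[
\chi e=e,\qquad g\mathrel{\alpha^\perp}\chi g\mathrel\alpha e\quad\text{for all } g.
\]
Choosing $y=\chi(t_f(\bar g))$ shows that $\chi$ is compatible. All these properties pass to positive powers of $\chi$. Since $\F$ is finite, we may therefore assume $\chi\chi=\chi$.

Define $\lambda g=m(g,\chi g,e)$. By Lemma~\ref{lem:central},
\[
t_f(\lambda\bar g)=m(t_f(\bar g),\chi(t_f(\bar g)),e)=\lambda(t_f(\bar g)),
\]
so $\lambda$ is compatible too. Let $\varphi$ and $\psi$ be the kernels of $\chi$ and $\lambda$. We check the four required properties.
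\begin{itemize}
\item We have $\varphi\subseteq\alpha^\perp$, so $\varphi$ centralises $\alpha$.
\item We have $\lambda g\mathrel\alpha m(g,e,e)=g$, so $\psi\subseteq\alpha$.
\item Suppose $\chi g=\chi g'=c$ and $m(g,c,e)=m(g',c,e)$. Since $e\mathrel\alpha c$, centrality gives $m(g,c,c)=m(g',c,c)$, so $g=g'$. Thus $\varphi\cap\psi$ is equality.
\item Since $\chi\chi=\chi$, we have $\lambda\chi g=e=\lambda e$, so $g\mathrel\varphi\chi g\mathrel\psi e$ for every $g$. Congruences permute by (1), so $\varphi\circ\psi$ is total.\qedhere
\end{itemize}
\end{proof}

For lattices and groups the condition becomes simpler.

\begin{corollary}
A locally finite congruence distributive theory is stable iff each of its finite models is a direct product of simple algebras.
\end{corollary}
\begin{proof}
Suppose $E$ is stable, and take $\alpha,\varphi,\psi$ as in Theorem~\ref{thm:finite}. Let $(g,g')\in\varphi\cap\alpha$. From $d_i(g,g,g)=d_i(g,g',g)$, centrality gives $d_i(g,g,g')=d_i(g,g',g')$. By~\eqref{eq:gumm} with $q(x,y,z)=z$, we get $g=g'$. Since $\psi\subseteq\alpha$ and $\varphi\circ\psi$ is total, it follows that $\alpha=\psi$.

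So the congruences of $\F$ permute and form a Boolean lattice. The same holds for its quotients, hence for all finite models. Every congruence of a finite model therefore belongs to a factor pair, and induction on size gives the decomposition.

Conversely, let $\F$ be a product of simple algebras. By distributivity, every congruence $\alpha$ is the kernel of a projection onto some of the factors. Such kernels permute, so $E$ has a Mal'cev term. Take $\psi=\alpha$ and let $\varphi$ be the complementary kernel. It centralises $\alpha$ because $\varphi\cap\alpha$ is equality.
\end{proof}

Thus distributive lattices and the algebras of three-valued Kleene and G\"odel logic have unstable theories. Each has a finite model that is a chain, hence directly indecomposable, but is not simple.

\begin{corollary}
A locally finite variety of groups is stable iff it is abelian.
\end{corollary}
\begin{proof}
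Abelian varieties are covered by Example~\ref{ex:mod}. Suppose the variety is stable. Apply Theorem~\ref{thm:finite} to a finite free cover, and use centrality for the commutator $f(w,z)=[w,z]$. This gives $A=N\,C_A(N)$ for every finite model $A$ and normal subgroup $N$, where $C_A(N)$ is the centraliser.

Suppose $A$ is a nonabelian finite model of least order. Its proper subgroups are abelian, and a finite nonabelian group with this property is not simple~\cite{MM03}. Let $N$ be a maximal proper normal subgroup. By minimality $N$ and $A/N$ are abelian, so $A/N$ is cyclic and $A=N\,C_A(N)=C_A(N)$. A group with a cyclic quotient by a central subgroup is abelian, a contradiction. So all finite models are abelian, and by local finiteness all models are.
\end{proof}

\section{Realizability Transformation Modulo a Theory}\label{s:real}

Fu and Komendantskaya obtain their two hypotheses for an arbitrary program by adding an argument that records its proof. Modulo $E$, this does not give the equivalence on all goals. After their transformation, Example~\ref{ex:ac} still fails on $\{P(u+v,K_{\kappa_1}(p)),R(u,v,p')\}$. The remedy is to record the variables of the head as well.

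\begin{definition}
Write $A[t]$ for $A$ with $t$ as an additional last argument. The program $\Phi^+$ replaces each clause $\kappa:B_1,\dots,B_m\Rightarrow H$ of $\Phi$ by
\[
\kappa:B_1[y_1],\dots,B_m[y_m]\Rightarrow H[K_\kappa(\bar x,y_1,\dots,y_m)].
\]
Here $\bar x$ lists $\FV(H)$, the $y_i$ are distinct new variables, and the $K_\kappa$ are distinct new free symbols.
\end{definition}

\begin{theorem}
For every nontrivial $E$ and every program $\Phi$, LP-Struct and LP-Unif are equivalent for $\Phi^+$. An atom $A$ is provable in $\Phi$ iff $A[t]$ is provable in $\Phi^+$ for some $t$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:free}(2), $\Phi^+$ is non-overlapping, and its heads are injective in their variables, hence stable. By Lemma~\ref{lem:free}(3), a $\to$-step replaces an atom by finitely many atoms whose last arguments have smaller rank. So $\Phi^+$ is LP-TM terminating, and Theorem~\ref{thm:heads} applies.

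Erasing last arguments turns a proof in $\Phi^+$ into a proof in $\Phi$. Conversely, annotate a proof in $\Phi$ from its leaves upwards. A node $\tau H$ closed by $\kappa$, whose children have annotations $\bar t$, receives $K_\kappa(\tau\bar x,\bar t)$.
\end{proof}

\section{Related Work}\label{s:rw}

\emph{Structural Resolution.} The closest work is that of Fu and Komendantskaya~\cite{FK}, with its conference version~\cite{FK15}. The three reduction systems, the two hypotheses on programs, the form of the equivalence and the realizability transformation are theirs. Komendantskaya, Johann and Schmidt~\cite{KJS} obtain completeness for overlapping programs by replacing reductions with rewriting trees. Li~\cite{Li17} adds coinductive loop detection over rational trees. These works do not treat unification modulo an equational theory, and we know of no earlier form of Theorems~\ref{thm:main} and~\ref{thm:finite}.

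\emph{Equational Logic Programming.} Resolution with complete sets of unifiers is due to Plotkin~\cite{Plo72}. It was developed for logic programs by Jaffar, Lassez and Maher~\cite{JLM84}, and Lemmas~\ref{lem:lift} and~\ref{lem:unif} are standard in that setting. Rewriting to normal form between unification steps is also the idea of Fay's normalising narrowing~\cite{Fay79}. B\"urckert~\cite{Bue89} studies when most general matchers can be obtained from most general unifiers. Stability concerns the opposite direction: whether the matchers already account for all unifiers.

\emph{Unification and Universal Algebra.} The distinction between layered and arbitrary heads parallels that between unification with constants and general unification~\cite{BS01,BS96}. The transport for discriminator varieties comes from Burris~\cite{Bur92}; Sofronie-Stokkermans~\cite{Sof26} studies related most general solutions of parametric constraints. Citkin~\cite{Cit17} relates factor congruences to projective algebras. Centrality and its interaction with a Mal'cev term belong to commutator theory~\cite{Smi76,FM87}.

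\section{Conclusions}\label{s:concl}

For non-overlapping, LP-TM terminating programs, we have determined the nontrivial equational theories modulo which structural resolution is equivalent to SLD-resolution. They are the stable and rigid theories, or the stable theories if heads are layered. The answer does not depend on which complete sets of unifiers and matchers are used. Within the locally finite congruence modular theories, stability amounts to a Mal'cev term together with direct decompositions of the free models.

We leave open the structure of locally finite stable theories that are not congruence modular, and whether stability is decidable for the theory of a given finite algebra.

\end{document}
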